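# Markovian Compression: How Much Does Looking to the Past Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markovian compressor chooses which coordinates to send according to what it sent earlier. We determine the value of this memory, over all optimization methods, when $n$ workers sparsify their gradients by a factor $\alpha$ and the server receives the average. For smooth non-convex problems, let $R=L\Delta/\varepsilon^2$ be the complexity of uncompressed gradient descent. The best memoryless compressor needs $\widetilde\Theta(\alpha+\alpha R/\sqrt{\min\{n,\alpha\}})$ rounds, even with arbitrary correlation between workers and an arbitrary server. A simple Markovian compressor needs $\Theta(\alpha+R+\alpha R/\sqrt n)$ rounds, and no data-independent sparsifier does better. Memory therefore gains a factor of up to $\sqrt\alpha$, up to logarithms. For independent workers we also find a sharp threshold: a memory of $\alpha$ rounds gives the optimal rate, while any shorter memory makes the complexity unbounded in $n$.

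## 1 Introduction

Distributed and federated learning lead to the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where worker $i$ holds $f_i$. To reduce communication, each worker sends only $m$ coordinates of its gradient per round. We write $\alpha=d/m$.

The coordinates are usually drawn afresh in each round. Veprikov et al. [1] proposed drawing them from a Markov chain. Their compressor `BanLast`, for example, excludes the coordinates sent in the last $K$ rounds. Their experiments favor such compressors. Their guarantees, however, scale as $\alpha^2$ times the mixing time and are worse than those for independent sampling.

A sharper analysis of one method would not settle whether memory is useful. A better server, or better coordination between workers, might recover the same gain without it. This leads to three questions:

- *Can a compressor with memory beat every method that uses a memoryless compressor?*
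- *How large can the gain be, and which compressor attains it?*
- *How far into the past must a worker look?*

### 1.1 Our contributions

- **A barrier for all memoryless compressors.** Our main result is a lower bound of $\widetilde\Omega(\sqrt\alpha R)$ rounds for every mask distribution sampled independently over time and every randomized server (Theorem 2). Without memory, workers beyond the first $\alpha$ improve the optimal rate by at most logarithmic factors.
- **An optimal Markovian compressor.** The compressor `Echo` passes this barrier and is optimal up to a constant among all mask sequences (Theorem 1). It needs no shared randomness, no gradients stored on workers, and no data similarity.
- **The necessary length of memory.** For independent workers, the threshold is exactly $\alpha$ rounds (Theorem 3).

For $n\ge\alpha^2$, the best possible round complexities are as follows.

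| Masks | Independent workers, uniform marginals | Coordinated workers |
|---|---|---|
| Memoryless | $\Omega(n)$ | $\widetilde\Theta(\alpha+\sqrt\alpha R)$ |
| Memory $2\le\tau<\alpha$ | $\Omega(n/\alpha)$ | $\widetilde\Theta(\alpha+R)$ |
| Memory $\tau\ge\alpha$ | $\Theta(\alpha+R)$ | $\Theta(\alpha+R)$ |

### 1.2 Related work

**Compressed communications.** We use the protocol of `QSGD` [2], which includes both algorithms analyzed in [1]. `MARINA` [3] attains the rate of Theorem 1 in a stronger protocol, where workers compress differences of gradients. `PermK` [4] correlates masks across workers. We show that, when workers compress plain gradients, such correlation cannot replace dependence over time.

**Markovian stochasticity.** General bounds for Markovian noise worsen with the mixing time, and this is necessary for worst-case chains [5, 6]. The closest separation to ours is due to Yang et al. [7]. They show that traversing masks without replacement gives a faster rate than independent masks for a fixed SGD update. Our lower bounds hold for every update rule.

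**Lower bounds.** The bounds in [8, 9] choose an unfavorable compressor, and those in [10, 11] address server-to-worker sparsification. Their arguments track which coordinates have been transmitted. This is insufficient here: with many workers, every coordinate may be transmitted in every round. Arjevani et al. [12] study the related loss from not knowing sampled indices in a finite sum.

Our construction builds on the random chains of Carmon et al. [13] and the log-determinant argument of Kiefer and Wolfowitz [14]. Our upper bounds adapt recursive [15, 16] and nested [17] variance reduction.

### 1.3 Technical preliminaries

**Notations.** We assume that $\alpha\ge2$ is an integer. We write $\mathbf 1$ for the all-ones vector, $\mathbb 1(\nu)$ for the indicator of a set, $\odot$ for the entrywise product, and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote absolute constants. Tildes hide powers of $\log(\alpha R)$.

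**Assumption 1 (Smoothness).** We have $f(0)-\inf f\le\Delta$, and for all $x,y$,
$$\frac1n\sum_{i}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .$$

This is the smoothness condition of [4], and it follows from the one in [1].

**Definition 1 (Scheme).** A scheme $\mathcal P$ is a random sequence of masks $P^t\in\mathbb R^{n\times d}$ with at most $m$ nonzero entries per row. It is independent of the functions and of the server's random seed. In round $t$, the server chooses a query $x^t$ and then receives $P^t$ and
$$g^t=\frac1n\sum_{i=1}^n P_i^t\odot\nabla f_i(x^t).$$
The query may be any measurable function of the seed and earlier observations.

**Definition 2 (Memory).** A scheme is *memoryless* if $P^1,P^2,\dots$ are i.i.d. Entries of the same mask may be arbitrarily dependent. A scheme has *memory $\tau$* if time can be split into fixed intervals of length at most $\tau$ whose mask sequences are mutually independent.

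**Definition 3 (Round complexity).** $T(\mathcal P)$ is the least number of rounds in which some server, for every problem satisfying Assumption 1, outputs $\hat x$ with $\mathbb P\{\|\nabla f(\hat x)\|\le\varepsilon\}\ge2/3$.

Throughout, $R=L\Delta/\varepsilon^2$ exceeds a sufficiently large absolute constant. "In high dimension" means $d\ge(n\alpha R)^C$.

## 2 Main results

### 2.1 An optimal Markovian compressor

**Definition 4 (`Echo`).** Each worker independently uses masks $\alpha\mathbb 1(\nu_t)$ with $|\nu_t|=m$, alternating between two phases.

- *Sweep.* For $\alpha$ rounds, it draws $\nu_t$ uniformly from the coordinates not yet sent in this sweep.
- *Echo.* It draws a fresh uniform set and uses it for two consecutive rounds. It does this $\alpha-1$ times.

`Echo` is driven by a finite periodic Markov chain and has memory $\alpha$. In each single round, its law is exactly that of independent Rand$m$.

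**Algorithm 1.** Set $w^0=0$. For $k=0,\dots,S-1$:

1. If $\alpha$ divides $k$, query $w^k$ throughout a sweep and let $h^k$ be the average answer.
2. Otherwise, query $w^k$ and $w^{k-1}$ on one pair of rounds. With answers $g$ and $g'$, set $h^k=h^{k-1}+g-g'$.
3. Set $w^{k+1}=w^k-\gamma h^k$.

Output a uniformly chosen iterate among $w^0,\dots,w^{S-1}$.

The server stores $O(d)$ numbers and does not use the masks.

**Theorem 1 (Optimal rate with memory).** Algorithm 1 gives
$$T(\texttt{Echo})=O\Big(\alpha+R+\frac{\alpha R}{\sqrt n}\Big).$$
In high dimension, every scheme satisfies $T(\mathcal P)=\Omega(\alpha+R+\alpha R/\sqrt n)$.

The upper bound is proved in Appendix B and the lower bound in Appendix E.

### 2.2 Memoryless compressors

**Theorem 2 (Optimal rate without memory).** In high dimension, every memoryless scheme satisfies
$$T(\mathcal P)=\Omega\Big(\alpha+\frac{\alpha R}{\sqrt n}+\frac{\sqrt\alpha\,R}{\log^3(\alpha R)}\Big).$$
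Conversely, some memoryless scheme satisfies
$$T(\mathcal P)=O\Big(\alpha\log\alpha+\frac{\alpha R}{\sqrt{\min\{n,\alpha\}}}\log^{3/2}\alpha\Big).$$

**Corollary (Value of memory).** In high dimension and for $R\ge\alpha$, the best memoryless complexity exceeds the best complexity over all schemes by the factor
$$\widetilde\Theta\big(\min\{\sqrt\alpha,\ 1+\sqrt{n/\alpha}\}\big).$$

For example, let $n=\alpha^2$ and $R=\alpha$. Then `Echo` needs $O(\alpha)$ rounds, while every method with a memoryless compressor needs $\widetilde\Omega(\alpha^{3/2})$.

**Sketch proof of Theorem 2.** The server must discover a chain of random directions, one after another. We add offsets to the local gradients that sum to zero across workers. They leave $f$ unchanged but conceal the next direction.

A repeated mask lets the server cancel these offsets by subtraction. Independent sparse masks, however, are nearly disjoint for about $\sqrt\alpha$ rounds.

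The server could instead learn the offsets in advance, and smoothness prevents large new offsets from appearing suddenly. We therefore use all dyadic scales. An offset of size $2^{q/2}$ is switched on slowly and becomes observable only during the $2^q$ links leading up to its use. A log-determinant maximization chooses its covariance against the given mask distribution. Each link then costs $\widetilde\Omega(\sqrt\alpha)$ rounds. Appendices C–E give the full proof.

### 2.3 The length of memory

**Theorem 3 (Threshold for independent workers).** Suppose the workers' mask sequences are independent, and each worker sends each coordinate with probability $1/\alpha$ in each round.

- If the scheme has memory $\tau<\alpha$, then $T(\mathcal P)=\Omega\big(n(1-\tau/\alpha)\big)$.
- If each worker uses `BanLast`$(K,m)$ with $K\le\alpha-2$, then $T(\mathcal P)=\Omega(n/\alpha)$.

The proof is in Appendix F. The range $K\le\alpha-2$ is the ergodic range considered in [1]. Since `Echo` has independent workers, uniform marginals and memory $\alpha$, the threshold is sharp.

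### 2.4 Discussion

- **Compression ratio and mixing time.** The non-convex bound of [1] has order $\alpha^2\tau_{\rm mix}R\,(1+\delta^2+\sigma^2/\varepsilon^2)$, where $\delta,\sigma$ measure data dissimilarity and the initial gap is measured after mixing. Theorem 1 has no dependence on $\tau_{\rm mix}$, $\delta$ or $\sigma$. Fast mixing is unnecessary: the optimal chain above is periodic.
- **The protocol.** The separation concerns data-independent masks, plain gradients and an aggregated answer. It does not cover Top-$k$, access to individual messages, or workers that compress gradient differences. Theorem 1 shows that remembering masks suffices to match the rate of `MARINA`.
- **Heterogeneity.** Our hard instances have bounded but large gradient dissimilarity. Some dissimilarity is necessary, because for identical functions and $n\ge\alpha$, `QSGD` with Rand$m$ already needs only $O(R)$ rounds.
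- **Open cases.** We do not determine the exact logarithms or the strongly convex analogue. Theorem 2 also leaves open independent masks whose law changes with time.

## Appendix A. Auxiliary Lemmas and Facts

**Lemma 1 (Descent).** Let $w^0=0$ and $w^{k+1}=w^k-\gamma h^k$ with $\gamma\le1/(2L)$. Suppose
$$\sum_{k<S}\mathbb E\|h^k-\nabla f(w^k)\|^2\le\frac12\sum_{k<S}\mathbb E\|h^k\|^2. \tag{1}$$
If $S\ge12\Delta/(\gamma\varepsilon^2)$, a uniformly chosen iterate has gradient norm at most $\varepsilon$ with probability at least $5/6$.

*Proof.* Smoothness gives
$$f(w^{k+1})\le f(w^k)-\tfrac\gamma2\|\nabla f(w^k)\|^2-\tfrac\gamma4\|h^k\|^2+\tfrac\gamma2\|h^k-\nabla f(w^k)\|^2.$$
Sum over $k$, use (1), and apply Markov's inequality. ∎

**Fact 2 (Adaptive Gaussian observations).** Observe a bounded number of linear functionals of a standard Gaussian vector, each chosen from the previous observations. The conditional covariance is then the orthogonal projector onto their common kernel. This follows by conditioning on one observation at a time.

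**Lemma 3 (Hidden coordinates).** Call coordinate $j$ *hidden* if $\mathbf 1$ is not in the span of the $j$-th columns of $P^1,\dots,P^T$. If at least $d/2$ coordinates are hidden with probability at least $4/5$, then $T(\mathcal P)>T$.

*Proof.* Take $f_i(x)=\frac L2\|x\|^2-\langle a+Z^i,x\rangle$, with $a$ uniform in $\{\pm4\varepsilon/\sqrt d\}^d$. Here $Z^i$ is row $i$ of a matrix whose columns are independent isotropic Gaussians on $\mathbf 1^\perp$ with variance $\lambda$. Assumption 1 holds because $R\ge8$.

For hidden $j$, some $e\perp\mathbf 1$ satisfies $\langle p,e\rangle=\langle p,\mathbf 1\rangle$ for all observed columns $p$. Replacing $a_j$ by zero in the answers thus amounts to a fixed shift of column $j$ of $Z$. As $\lambda\to\infty$, doing this for all hidden $j$ changes the experiment by $o(1)$ in total variation.

In the modified experiment, the output is independent of the hidden signs, given the masks. With probability at least $1/2$, at least half of the hidden coordinates have $a_j\hat x_j\le0$. Hence $\|L\hat x-a\|^2\ge4\varepsilon^2$ with probability at least $2/5-o(1)>1/3$. ∎

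## Appendix B. Proofs of the upper bounds

### B.1 Theorem 1

A sweep gives $h^k=\nabla f(w^k)$ exactly. Every other step adds to $h^k-\nabla f(w^k)$ a martingale difference with conditional second moment
$$\frac{\alpha-1}{n^2}\sum_i\|\nabla f_i(w^k)-\nabla f_i(w^{k-1})\|^2\le\frac\alpha nL^2\gamma^2\|h^{k-1}\|^2.$$
Each such term affects fewer than $\alpha$ steps. Thus (1) holds for $\gamma=1/(2L(1+\alpha/\sqrt n))$. Since $S$ steps take at most $\alpha+3S$ rounds, Lemma 1 gives the bound. ∎

For coordinated workers, memory two suffices up to a factor $\log\alpha$. Split the coordinates into $\alpha$ blocks of size $m$. Before each pair of rounds, a common fair coin selects either independent Rand$m$ masks or one shared uniform block with weights $1$. The mask is used twice, and its weights reveal its type. Step 1 then takes $O(\alpha\log\alpha)$ expected rounds by coupon collection, and step 2 takes $O(1)$. Stopping at six times the expected total adds at most $1/6$ to the failure probability.

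### B.2 Theorem 2

Split the coordinates into $\alpha$ blocks of size $m$. Split the workers into $n_0=\min\{n,\alpha\}$ groups of size at most $2n/n_0$. In each round, draw a uniform shift $\theta\in\mathbb Z_\alpha$. Group $a$ sends block $a+\theta$ with weight $\alpha$. The answer $g_\theta(x)$ satisfies
$$\mathbb E g_\theta(x)=\nabla f(x),\qquad \mathbb E\|g_\theta(x)-g_\theta(y)\|^2\le\bar L^2\|x-y\|^2,\qquad \bar L^2=2\alpha L^2/n_0 .$$
The inequality uses disjointness of the blocks and Cauchy–Schwarz within each group.

To estimate $\nabla f(x)-\nabla f(y)$, query each point $b\le\alpha$ times. Denote the shifts by $\theta_s$ and $\theta'_t$, and form
$$\mathcal D_b(x,y)=\frac\alpha{b^2}\sum_{s,t\le b:\ \theta_s=\theta_t'}\big(g_{\theta_s}(x)-g_{\theta'_t}(y)\big).$$
This estimator is unbiased. Summands sharing neither index are independent. Counting pairs that share two indices or one index bounds the variance by
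$$\Big(\frac\alpha{b^2}+\frac2b\Big)\bar L^2\|x-y\|^2\le\frac{3\alpha}{b^2}\bar L^2\|x-y\|^2.$$

Let $b_0=\lceil\sqrt\alpha\rceil$, and let $H\ge0$ be minimal with $2^Hb_0\ge\alpha$. If $2^H$ divides $k$, query $w^k$ until all shifts have appeared, and set $h^k=\nabla f(w^k)$. Otherwise, let $2^q$ be the largest power of two dividing $k$, and use fresh rounds to set
$$h^k=h^{k-2^q}+\mathcal D_{2^qb_0}(w^k,w^{k-2^q}).$$

The new error is a martingale difference with second moment at most
$$3\cdot2^{-q}\bar L^2\gamma^2\sum_{l=k-2^q}^{k-1}\mathbb E\|h^l\|^2.$$
It enters only $h^k,\dots,h^{k+2^q-1}$. For each $q$, the summation intervals are disjoint. The left side of (1) is therefore at most $3H\bar L^2\gamma^2\sum_k\mathbb E\|h^k\|^2$, and we may take $\gamma=1/(\bar L\sqrt{6(H+1)})$.

Each $2^H$ steps take $O(2^Hb_0\log\alpha)$ expected rounds. Apply Lemma 1 and stop at six times the expected total. ∎

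## Appendix C. Main lemmas

The first lemma is a variant of the Kiefer–Wolfowitz argument [14].

**Lemma 4 (Choice of covariance).** Let $W\subseteq\mathbb R^n$ be a random subspace. Let $p$ be an independent random vector with $V=\mathbb E pp^\top\preceq\pi I$. For every $\eta>0$, there is a deterministic matrix $\Sigma$ with
$$0\prec\Sigma\preceq(\pi+\eta)I,\qquad \operatorname{tr}\Sigma\le\operatorname{tr}V+n\eta,$$
and a vector $\delta=\delta(p,W)$ such that
$$p-\delta\perp W,\qquad \mathbb E\|\delta\|_{\Sigma^{-1}}^2\le\mathbb E\dim W .$$

*Proof.* Let the columns of $B$ be an orthonormal basis of $W$. Maximize $\mathbb E\log\det(B^\top(X+\eta I)B)$ over the compact convex set
$$\{0\preceq X\preceq\pi I,\ \operatorname{tr}X\le\operatorname{tr}V\}.$$
At a maximizer, put $\Sigma=X+\eta I$ and $J=B(B^\top\Sigma B)^{-1}B^\top$. The gradient is $\mathbb EJ$, and $V$ is feasible. Hence
$$\mathbb E\operatorname{tr}(JV)\le\mathbb E\operatorname{tr}(JX)\le\mathbb E\operatorname{tr}(J\Sigma)=\mathbb E\dim W.$$
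Take $\delta=\Sigma Jp$. Then $B^\top\delta=B^\top p$ and $\|\delta\|^2_{\Sigma^{-1}}=p^\top Jp$. ∎

The next lemma says that small changes in the offsets can imitate a common signal for about $\pi^{-1/2}$ rounds, while remaining invisible to earlier measurements.

**Lemma 5 (Hiding a signal).** Let $p_1,\dots,p_M\in\mathbb R^n$ be i.i.d., with each entry nonzero with probability at most $\pi$. Let $H\ge1$, and let $W_0\subseteq\dots\subseteq W_H$ be random subspaces, independent of the $p_t$, with $\mathbf 1\in W_0$ and $\dim W_q\le2^{q+1}M$. There are positive definite matrices $\Gamma_0,\dots,\Gamma_H$, depending only on these laws, such that $\operatorname{tr}\Gamma_q\le2^qn$ for $q<H$ and the following holds.

Let $(\mathcal F_t)$ be a filtration in which the subspaces are $\mathcal F_0$-measurable, and $p_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $c_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable. Define
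$$\mathrm{cost}=\inf\Big\{\sum_{q=0}^H\|e_q\|^2_{\Gamma_q^{-1}}:\ e_q\perp W_q,\quad \Big\langle p_t,\sum_qe_q\Big\rangle=c_t\langle p_t,\mathbf 1\rangle\ \ \forall t\Big\}.$$
Then, with $\Lambda=1+\log_2(1+1/\pi)$ and $\theta=\Lambda\pi M^2$,
$$\mathbb E\min\{1,\mathrm{cost}\}\le5000H\theta .$$

*Proof.* Rescale each nonzero $p_t$ to unit length. Let $p$ be a generic copy with support $S$, and put $b=\langle p,\mathbf 1\rangle$ and $\beta^2=\pi n$. Write $a_S$ for the restriction of $a$ to $S$. For every fixed $a$,
$$\mathbb E\langle p,a\rangle^2\le\mathbb E\|a_S\|^2\le\pi\|a\|^2,\qquad \mathbb Eb^2\le\mathbb E|S|\le\beta^2. \tag{2}$$

*Step 1: the covariances.* Let $\omega=1+b^2/\beta^2$. Then $\omega\in[1,1+1/\pi]$ and $\mathbb E\omega\le2$. The events $E_l=\{2^l\le\omega<2^{l+1}\}$ form at most $\Lambda$ classes.

Apply Lemma 4 to $W_q$ and $p\mathbb 1_{E_l}$, with $\eta$ small. We obtain matrices $\Sigma_{q,l}\preceq2\pi I$ such that $\Sigma_q=\sum_l2^l\Sigma_{q,l}$ has trace at most $3$. On $E_l$, let $\delta_q$ be the corresponding vector. Then $p-\delta_q\perp W_q$, and summing over classes gives
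$$\mathbb E\|\delta_0\|^2\le4\Lambda\pi M=\frac{4\theta}M,\qquad \mathbb E\big[\omega\|\delta_q\|^2_{\Sigma_q^{-1}}\big]\le2^{q+2}\Lambda M. \tag{3}$$

Set $\Gamma_q=2^qn(\Sigma_q+\Sigma_{q+1})/6$ for $q<H$. Let $\Gamma_H$ be a sufficiently large multiple of $I$. For tuples, write $\|e\|_*^2=\sum_q\|e_q\|^2_{\Gamma_q^{-1}}$. By nesting, the tuple
$$A^\circ=(\delta_1-\delta_0,\ \dots,\ \delta_H-\delta_{H-1},\ p-\delta_H)$$
lies in $\prod_qW_q^\perp$. Its components sum to $p-\delta_0$.

By (3), each of the first $H$ components contributes at most $144\Lambda M/n$ to $\mathbb E[\omega\|A^\circ\|_*^2]$. The last contribution can be made arbitrarily small. Thus
$$M\,\mathbb E\big[(\beta^2+b^2)\|A^\circ\|_*^2\big]\le145H\theta. \tag{4}$$

*Step 2: normalization.* Call $p$ *regular* if $\|\delta_0\|\le1/2$. For regular nonzero $p$, put $\lambda=1/(1-\langle p,\delta_0\rangle)\in[2/3,2]$. Otherwise put $\lambda=0$. Define $A=\lambda A^\circ$ and $a=\lambda(p-\delta_0)$. Then $\|a\|\le3$, and $\langle p,a\rangle=1$ for regular nonzero $p$.

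Use the subscript $t$ for the objects built from $p_t$. By (3), all $p_t$ are regular except with probability $16\theta$.

*Step 3: interactions.* Define an $M\times M$ matrix by $Y_{ts}=\langle p_t,a_s\rangle$ for $t\ne s$, with zero diagonal. By independence and (2), $\mathbb E\|Y\|_F^2\le9\theta$. Hence $\|Y\|\le1/2$ except with probability $36\theta$.

For $t\ne s$, we have $|\langle p_t,p_s\rangle|\le\|(p_t)_{S_s}\|\,\|(p_s)_{S_t}\|$. Cauchy–Schwarz, (2) and (3) give
$$\mathbb E|b_s\langle p_t,p_s\rangle|\le\pi\beta,\qquad 
\mathbb E\Big[|b_s|\Big(\sum_{t\ne s}\langle p_t,\delta_{0,s}\rangle^2\Big)^{1/2}\Big]\le2\beta\sqrt{\pi\theta}\le\frac{2\beta\theta}M.$$
Therefore
$$\mathbb E\sum_s|b_s|\,\|Y_{\cdot s}\|\le6\theta\beta. \tag{5}$$

*Step 4: an approximate solution.* Let $\bar A=\mathbb E[bA\mid W_0,\dots,W_H]$, and let $\bar a$ be the sum of its components. By (2) and (3),
$$\mathbb E\|\bar a\|\le2\beta\sqrt\pi+4\beta\sqrt{\theta/M}\le6\beta\sqrt{\theta/M}.$$
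Since $\bar a$ is independent of the $p_t$,
$$M\,\mathbb E\big\|(\langle p_t,\bar a\rangle)_{t\le M}\big\|\le M\sqrt{M\pi}\;\mathbb E\|\bar a\|\le6\theta\beta. \tag{6}$$

The tuple $X=\sum_tc_t(b_tA_t-\bar A)$ lies in $\prod_qW_q^\perp$ and is a sum of martingale differences. Hence $\mathbb E\|X\|_*^2\le M\,\mathbb E[b^2\|A\|_*^2]$. When all $p_t$ are regular,
$$\Big\langle p_t,\sum_qX_q\Big\rangle=c_tb_t+\varrho_t,\qquad 
\varrho_t=\sum_sY_{ts}c_sb_s-\Big(\sum_sc_s\Big)\langle p_t,\bar a\rangle .$$
By (5) and (6), $\|\varrho\|\le\beta$ except with probability $12\theta$.

*Step 5: exact correction.* Exclude the three bad events, which have total probability at most $64\theta$. Then $\xi=(I+Y)^{-1}\varrho$ has norm at most $2\beta$, and $X-\sum_t\xi_tA_t$ satisfies every constraint. Constraints with $p_t=0$ hold trivially. Consequently,
$$\mathrm{cost}\le2\|X\|_*^2+8\beta^2\sum_t\|A_t\|_*^2 .$$
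By (4), the right side has expectation at most $32\cdot145H\theta$. Adding $64\theta$ proves the lemma. ∎

## Appendix D. The hard functions

**Nodes.** Fix $H\ge1$ and a positive multiple $N$ of $2^{H-1}$. There are two kinds of nodes:

- *Leaves* $k=1,\dots,N$, each of length $\ell_k=1$.
- *Clocks*, one for each dyadic interval $v\subseteq\{1,\dots,N\}$ of length $\ell_v=2^q$, where $0\le q<H$.

Let $I(k,q)$ be the clock of length $2^q$ containing $k$, and put $I(k,H)=\{1,\dots,N\}$. Order the nodes by left endpoint and then by decreasing length, placing leaf $k$ directly after clock $\{k\}$. There are at most $3N$ nodes.

**Random parameters.** Give the nodes disjoint blocks $B_v$ of $D$ coordinates. Write $x_v$ for the corresponding part of $x$. Draw independent vectors $u_v\sim\mathcal N(0,I_D/D)$.

For each leaf $k$ and each $j\in B_k$, fix $r_j\in\mathbb R^n$ whose entries average to $1$. Independently draw centered Gaussian vectors $z_{j,0},\dots,z_{j,H}\in\mathbf 1^\perp$ with
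$$\mathbb E\|z_{j,q}\|^2\le2^qn/D\qquad(q<H).$$
Let $U_k$ and $Z_{k,q}$ be the $n\times D$ matrices with columns $u_{k,j}r_j$ and $z_{j,q}$. A superscript $i$ denotes a row. Put $\bar r=\max_j\|r_j\|/\sqrt n\ge1$.

Let $\mathcal G$ be the event that $\frac12\le\|u_v\|^2\le4$ for all $v$, and $\|Z_{k,q}\|_F^2\le2^{q+1}n$ for all $k$ and $q<H$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)=O(NH/D)$.

**Cutoffs.** Fix a smooth radial function $s:\mathbb R^D\to[0,1]$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. Put $\rho_\ell(x)=s(x/\ell)x$. Then $\|\rho_\ell\|\le3\ell$, and its first and second derivatives are $O(1)$ and $O(1/\ell)$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
$$\phi(y)=\int_0^y(1-\chi(|t|))\,dt,\qquad \psi(x)=\frac{C_0}2(\|x\|-1)_+^2,$$
$$y_v=\langle u_v,\rho_{\ell_v}(x_v)\rangle,\qquad \chi_v=\chi(y_v/\ell_v),$$
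where $C_0$ is a large absolute constant. The gate of a clock is $G_v=\chi_{v^-}$, where $v^-$ is its predecessor. The first clock has gate $1$. The gate of a leaf is $G_k=\prod_{q<H}\chi_{I(k,q)}$.

**Functions.** For a leaf $k$ and a clock $v$ of length $2^q$, set
$$F_{k,i}=-G_k\big(\langle U_k^i,\rho_1(x_k)\rangle+6\big),$$
$$F_{v,i}=\phi(y_v)-y_v-G_v(\phi(y_v)+1)+\chi(2y_v/\ell_v)\sum_{k\in v}\langle Z^i_{k,q},\rho_{2\sqrt{\ell_v}}(x_k)\rangle .$$
Summing over all nodes $v$, define
$$f_i(x)=\sum_v\ell_v\psi(x_v/\ell_v)+\sum_{k=1}^N\langle Z^i_{k,H},x_k\rangle+\sum_vF_{v,i}.$$
Let $f_i^{[v]}$ be the same function with the last sum stopped at node $v$. It does not involve $u_{v'}$ for any later node $v'$.

**Lemma 6.**

1. If $|y_{v'}(x)|<1/8$ for $v'=v$ and all later nodes, then $f_i=f_i^{[v]}$ near $x$.
2. On $\mathcal G$, if the last leaf has $y_N(x)<1/2$, then $\|\nabla f(x)\|\ge1/2$.
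3. On $\mathcal G$, Assumption 1 holds with $\Delta_0=O(NH)$ and $L_0=O(\bar r+H)$.

*Proof.* (1) The gate of each later node contains the factor of its predecessor, which vanishes near $x$. For a later clock, $\phi(y)-y$ and $\chi(2y/\ell)$ also vanish near $x$.

(2) Averaging over workers cancels all $Z$ terms and replaces $U_k^i$ by $u_k$. Thus $f=\sum_v\ell_v\psi(x_v/\ell_v)+F(y)$ for a function $F$ of the $y_v$ alone.

Put $A_v=-\partial F/\partial y_v$. Since $|y_k|\le6$, $|\phi|\le\frac12$ and $0\le\phi'\le1$, we have $A_v\ge0$, and $A_v\ge1$ when $G_v=1$. Also $A_v\le C$, because a clock enters $\ell_v$ leaf gates, each with derivative $O(1/\ell_v)$.

Let $v$ be the first node with $y_v<\ell_v/2$. Then $G_v=1$. With $\xi=x_v/\ell_v$,
$$\nabla_{x_v}f=\nabla\psi(\xi)-A_v\rho_1'(\xi)^\top u_v .$$

- If $\|\xi\|\ge2$, its norm is at least $C_0-C\ge1$.
- If $\|\xi\|\le1$, it equals $-A_vu_v$.
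- Otherwise, it equals $\lambda\hat\xi-A_vu_v$, where $\lambda\ge0$, $\hat\xi=\xi/\|\xi\|$ and $\langle u_v,\hat\xi\rangle<\frac12$. Its squared norm is at least $\lambda^2-\lambda A_v+A_v^2/2\ge1/4$.

(3) The gap bound follows from $\psi\ge0$, $\psi(0)=0$ and $|F|\le C\sum_v\ell_v=O(NH)$.

For smoothness, measure all bounds in root mean square over workers. The $\psi$ terms have smoothness $O(1)$. So do the clock terms without $Z$, since each involves only two consecutive nodes. Both $\chi_v$ and $\chi(2y_v/\ell_v)$ have gradient $O(1/\ell_v)$ and Hessian $O(1/\ell_v^2)$.

For the sum of leaf terms, the Hessian block $(v,v')$ vanishes unless the two intervals are nested. In that case its norm is
$$O\Big(\bar r\,\frac{|v\cap v'|}{\ell_v\ell_{v'}}\Big)=O\Big(\frac{\bar r}{\max\{\ell_v,\ell_{v'}\}}\Big).$$
A node contains at most $3\ell_v$ nodes, and the lengths of its ancestors grow geometrically. These bounds therefore have row and column sums $O(\bar r)$. Minkowski's inequality and the Schur test give smoothness $O(\bar r)$.

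Finally, consider a clock of length $\ell=2^q$. The sum $\sum_{k\in v}\langle Z^i_{k,q},\rho_{2\sqrt\ell}(x_k)\rangle$ has value $O(\ell^2)$ and gradient $O(\ell)$. Its block-diagonal Hessian maps any fixed unit vector to a vector of size $O(1)$. By the product rule, its product with $\chi(2y_v/\ell)$ has smoothness $O(1)$. Clocks of equal length use disjoint variables in these terms, so each of the $H$ levels contributes $O(1)$. ∎

## Appendix E. Proofs of the lower bounds in Theorems 1 and 2

Take $D$ to be a sufficiently large polynomial in $n,\alpha,R$, and assume $d\ge6ND$. Treat the server's output as one more query, followed by arbitrary queries.

**Rescaling.** Replace $f_i(x)$ by $(L\lambda^2/L_0)f_i(x/\lambda)$, where $\lambda=4\varepsilon L_0/L$. The gradient bound in Lemma 6 becomes $2\varepsilon$. Assumption 1 holds if $16L_0\Delta_0\le R$, and hence if
$$C(\bar r+H)NH\le R. \tag{7}$$
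Suppose that, for every server, with probability at least $3/4$ the event $\mathcal G$ holds and the first $T_0$ queries have $y_N<1/2$. Averaging over the instance then gives $T(\mathcal P)\ge T_0$.

### E.1 The terms $\alpha$ and $R$

In at most $\alpha/2$ rounds, worker 1 sends at most half of the coordinates. The others are hidden, so Lemma 3 gives $T(\mathcal P)>\alpha/2$.

Next take $H=1$, $Z=0$, $r_j=\mathbf 1$ and $N=\lfloor cR\rfloor$. Answer query $t$ using the truncation at the $t$-th node. Query $t$ is then independent of $u_v$ for that node and all later ones. For those nodes, $\mathbb Ey_v^2\le9/D$.

By a union bound, all these values are below $1/8$ in absolute value with high probability. By Lemma 6(1), the run then agrees with the true run for $2N$ queries. Thus $T(\mathcal P)=\Omega(R)$.

### E.2 Stages

Fix $M\ge1$. Define an auxiliary run with stages $k=1,\dots,N$. In stage $k$, examine the next query $x$.

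- If $|y_k(x)|\ge1/8$, the stage ends *early*, and the query passes unanswered to the next stage.
- Otherwise, answer using $f_i^{[k]}$. The stage ends after $M$ answers.

The run through stage $k$ is independent of $u_v$ for all later nodes. For these nodes, $\mathbb Ey_v^2\le9N^2/D$. Except with probability $O(N^4M/D)$, Lemma 6(1) therefore applies to every answered query. The answered queries then form an initial part of the true run, and all have $y_N<1/2$.

Suppose each stage ends early with probability at most $1/10$. Then at least $N/2$ stages have full length with probability at least $4/5$. Under (7), this gives
$$T(\mathcal P)\ge NM/2. \tag{8}$$

We now bound the probability of an early end. Fix $k$ and put $\Theta=(u_k,Z_{k,0},\dots,Z_{k,H})$. Condition on the seed, all masks, the blocks and all other random parameters.

For a query in stage $k$, let $c(x)=G_k(x)s(x_k)\in[0,1]$, and call the query *active* if $c(x)\ne0$. At an active query, all clocks containing $k$ have $y_v/\ell_v>1/4$, and $\|x_k\|<3$. Hence every offset $Z_{k,q}$ has coefficient exactly $1$.

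Each term involving $\Theta$ in a truncation $f_i^{[k']}$, $k'\le k$, is a product of two factors. One is $\langle U^i_k,x_k\rangle$ or $\langle Z^i_{k,q},x_k\rangle$. The other is a scalar function independent of $\Theta$ and $i$. By the product rule, the run through stage $k$ is determined by the following adaptively chosen linear functionals of $\Theta$:

- **(a)** For each examined query, the entries of $U_kx_k$ and of all $Z_{k,q}x_k$.
- **(b)** For each answered active query of stage $k$ and each $j\in B_k$, the value $\langle p,\sum_qz_{j,q}-c(x)u_{k,j}r_j\rangle$.
- **(c)** For each other query answered in a stage $k'\le k$, the values $\langle p,z_{j,q}\rangle$ for $j\in B_k$ and all $q$ with $k'\in I(k,q)$.

Here $p$ is column $j$ of the mask used for that query. There are at most $2NMn(H+2)$ functionals of type (a).

Express $\Theta$ in standard Gaussian coordinates. Let $\Pi$ be the projector onto the common kernel of (b) and (c). Let $1-\zeta_j$ be its diagonal entry corresponding to $u_{k,j}$. Adding (a) decreases this projector by a projector of rank at most $2NMn(H+2)$. By Fact 2, the conditional mean $\hat u$ of $u_k$, given all these observations, satisfies
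$$\mathbb E\|\hat u\|^2\le\mathbb E\frac1D\sum_{j\in B_k}\zeta_j+\frac{2NMn(H+2)}D .$$

For each examined query, $\langle u_k,x_k\rangle$ is the average of the entries of $U_kx_k$ and is therefore observed. Hence $y_k(x)=\langle\hat u,\rho_1(x_k)\rangle$, and an early end forces $\|\hat u\|\ge1/24$. By Markov's inequality, (8) holds as soon as
$$\mathbb E\frac1D\sum_{j\in B_k}\zeta_j\le10^{-4}\quad\text{for every }k. \tag{9}$$

### E.3 Arbitrary schemes

Take $H=1$, $Z=0$ and $r_j=(n,0,\dots,0)$, so that $\bar r=\sqrt n$. Choose the blocks uniformly at random, independently of the masks. Set
$$N=\lfloor cR/\sqrt n\rfloor,\qquad M=\lfloor10^{-5}\alpha\rfloor .$$
If either number is zero, the bound $\Omega(\alpha R/\sqrt n)$ follows from E.1.

Otherwise, $\zeta_j=0$ unless worker 1 sends $j$ during stage $k$. Condition on the masks. In any fixed $M$ consecutive rounds, the fraction of $B_k$ sent by worker 1 has mean at most $M/\alpha$ and variance at most $1/D$. Its maximum over the $NM$ possible starting rounds has expectation at most $M/\alpha+\sqrt{NM/D}$.

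Thus (9) holds, and (8) gives $\Omega(\alpha R/\sqrt n)$. This completes the proof of Theorem 1. ∎

### E.4 Memoryless schemes

Take $N=2^H$. Let $\pi_{ij}=\mathbb P\{P_{ij}^1\ne0\}$. The average of these probabilities is at most $1/\alpha$. Hence at least $d/2$ coordinates satisfy $\frac1n\sum_i\pi_{ij}\le2/\alpha$. Choose all blocks among these coordinates.

For each chosen $j$, the set $\mathcal L_j=\{i:\pi_{ij}\le4/\alpha\}$ has at least $n/2$ elements. Put
$$\lambda_j=n/|\mathcal L_j|\le2,\qquad r_j=\lambda_j\mathbb 1(\mathcal L_j).$$
Then $\bar r\le\sqrt2$.

For every stage $k$ and position $t\le M$, draw two independent masks. The $t$-th answered query of that stage uses the first mask if it is active and the second otherwise. This choice is made before either mask is used. The masks actually used are therefore i.i.d. with the correct law, independently of the instance and the seed. This step uses memorylessness.

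Fix $j\in B_k$ and work in $\mathbb R^{\mathcal L_j}$. Let $p_1,\dots,p_M$ be the $j$-th columns of the first masks of stage $k$. Let $W_q$ be spanned by:

- the vector $\mathbf 1$;
- the $j$-th columns of the second masks of stage $k$;
- the $j$-th columns of all masks of the stages $k'<k$ in $I(k,q)$.

These spaces are nested, independent of the $p_t$, and satisfy $\dim W_q\le2^{q+1}M$. Their laws do not depend on the instance or the server.

Apply Lemma 5 with $\pi=4/\alpha$. Let $z_{j,q}$ have law $\mathcal N(0,\Gamma_q/D)$ conditioned on zero sum, extended by zero outside $\mathcal L_j$. Conditioning decreases covariance, so the moment requirement of Appendix D holds. On $\mathbf 1^\perp$, the density of $\sqrt D\,z_{j,q}$ is proportional to $\exp(-\frac12\|z\|^2_{\Gamma_q^{-1}})$.

Let $c_t$ be the value of $c(x)$ at the $t$-th answered query of stage $k$, or zero if there is none. Let $\mathcal F_t$ contain all randomness except the first masks of stage $k$ at positions greater than $t$. Then $c_t$ is $\mathcal F_{t-1}$-measurable, and the filtration meets the conditions of Lemma 5.

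For any tuple $(e_q)$ feasible in that lemma, consider the direction
$$\sqrt D\,u_{k,j}=1,\qquad \sqrt D\,z_{j,q}=\lambda_je_q,$$
with all other columns zero. The equality constraints make it annihilate (b), and $e_q\perp W_q$ makes it annihilate (c). Its squared length in standard Gaussian coordinates is $1+\lambda_j^2\sum_q\|e_q\|^2_{\Gamma_q^{-1}}$. Therefore
$$1-\zeta_j\ge\frac1{1+4\,\mathrm{cost}},\qquad 
\mathbb E\zeta_j\le4\,\mathbb E\min\{1,\mathrm{cost}\}\le\frac{CHM^2\log\alpha}{\alpha}.$$

Thus (9) holds for $M=\lfloor c\sqrt{\alpha/(H\log\alpha)}\rfloor$. Choose $H$ maximal subject to (7). Then $H=O(\log R)$ and $N=\Omega(R/\log^2R)$. If $M\ge1$, (8) gives
$$T(\mathcal P)=\Omega\Big(\frac{\sqrt\alpha\,R}{\log^3(\alpha R)}\Big).$$
If $M=0$, the same bound follows from $T(\mathcal P)=\Omega(R)$. Together with Theorem 1, this completes the proof of Theorem 2. ∎

## Appendix F. Proof of Theorem 3

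Fix a coordinate and a horizon $T$. Let $\xi_i\in\mathbb R^T$ list worker $i$'s mask entries for that coordinate. We first show that
$$\mathbb P\{\langle a,\xi_i\rangle\ne1\}\ge\eta\quad\text{for every }a\in\mathbb R^T, \tag{10}$$
with $\eta=\min\{\frac12,1-\tau/\alpha\}$ in the first case and $\eta=1/\alpha$ in the second.

*Memory $\tau<\alpha$.* The inner product is a sum of independent variables, one per interval. Each is nonzero with probability at most $B=\max\{\frac12,\tau/\alpha\}$.

We claim that every partial sum equals $1$ with probability at most $B$. Suppose this probability is $s\le B$, and the next summand is nonzero with probability $\pi\le B$. The new probability is at most $(1-\pi)s+\pi(1-s)$. This bilinear expression is at most $B$ at all four corners of $[0,B]^2$. Induction proves the claim and (10).

*`BanLast`.* The case $a=0$ is immediate. Otherwise, let $t$ be the last index with $a_t\ne0$. Given the past, the coordinate is sent in round $t$ with some probability $\pi_t\le1/(\alpha-K)\le1/2$. At most one of the two outcomes makes the inner product equal to $1$. The probability in (10) is therefore at least $\mathbb E\pi_t=1/\alpha$.

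*Conclusion.* The coordinate fails to be hidden exactly when the equations $\langle a,\xi_i\rangle=1$, $i=1,\dots,n$, have a common solution. Reveal the workers one at a time, each time fixing a solution of the preceding equations if one exists. By (10) and independence, the next equation violates it with probability at least $\eta$.

Each violation lowers the dimension of the solution set or makes it empty. A consistent system thus has at most $T$ violations. If $\eta n\ge40$ and $T\le\eta n/2$, the probability of consistency is at most
$$\mathbb P\{\mathrm{Bin}(n,\eta)\le\eta n/2\}\le\frac4{\eta n}\le\frac1{10}.$$
By Markov's inequality, at least half of the coordinates are hidden with probability at least $4/5$. Lemma 3 gives $T(\mathcal P)>\eta n/2$. If $\eta n<40$, the claim follows from $T(\mathcal P)\ge1$. ∎
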